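# Optimal Rates for Generalized Smooth Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many minimax problems in machine learning have no globally Lipschitz gradient. Xian, Chen and Huang (2024) analyzed nonconvex strongly-concave problems whose local smoothness grows with the gradient norm through two functions $l_x,l_y$. For sub-quadratic $l_x$ they obtained complexity $O(\kappa^2\epsilon^{-2})$ with exact gradients and $O(\kappa^3\epsilon^{-4})$ with stochastic gradients. We reduce these bounds to $O(\sqrt\kappa\,\epsilon^{-2})$ and, with confidence $1-\delta$, to $O(\kappa\epsilon^{-4}\log\frac1{\epsilon\delta})$. The leading terms involve only $l_x(0)$, and sub-quadratic growth is relaxed to $\int^\infty u\,du/l_x(u)=\infty$. Lower bounds for zero-respecting algorithms show that the first rate is optimal, that the second is optimal up to its logarithm, and that the integral condition cannot be dropped.

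## 1. Introduction

Adversarial training, generative adversarial networks and distributionally robust learning all lead to problems of the form

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex. We study continuously differentiable $f$ that is $\mu$-strongly concave in $y$ and possibly nonconvex in $x$. Write $y^*(x)$ for the maximizer and $\Phi(x)=f(x,y^*(x))$. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

The complexity of this task is well understood when $\nabla f$ is Lipschitz. Under generalized smoothness, the guarantees of Xian et al. (2024) lose polynomial factors in the dual condition number $\kappa$. They also charge every iteration for the worst smoothness on a whole sublevel set. We remove both losses.

Our contributions are as follows.

- With exact gradients and initial gap $\Delta$, our method needs $O(\sqrt\kappa\,l_x(0)\Delta\epsilon^{-2})$ evaluations for small $\epsilon$, with an absolute constant and no logarithmic factor. We also give a bound for every $\epsilon$.
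- With bounded variance alone, the leading cost is linear in $\kappa$ and has a single logarithmic factor.
- We prove matching lower bounds, and identify exactly which $l_x$ allow a finite dimension-free complexity for every $\Delta$ among zero-respecting algorithms.

| | Growth of $l_x$ | Exact gradients | Stochastic gradients |
|---|---|---|---|
| Xian et al. (2024) | $o(u^2)$ | $\kappa^2l_x(2G_x)\Delta\epsilon^{-2}$ | $\kappa^3\epsilon^{-4}\delta^{-4}$ |
| Gao & Liu (2026) | affine | – | $\epsilon^{-4}\log\frac1{\epsilon\delta}$ (light tails, $\kappa$ not tracked) |
| This paper | $\int^\infty\frac{u\,du}{l_x(u)}=\infty$ | $\sqrt\kappa\,l_x(0)\Delta\epsilon^{-2}$ | $\kappa\epsilon^{-4}\log\frac1{\epsilon\delta}$ |

*Table 1. Leading terms for small $\epsilon$. The last column displays only $\kappa,\epsilon,\delta$.*

## 2. Preliminary

### 2.1. Minimax Optimization Algorithms

For $L$-smooth $f$, gradient descent ascent has complexity $O(\kappa^2\epsilon^{-2})$, and its stochastic version has complexity $O(\kappa^3\epsilon^{-4})$ (Lin et al., 2020a). Proximal methods reach $\tilde O(\sqrt\kappa\,\epsilon^{-2})$ (Lin et al., 2020b; S. Zhang et al., 2021) and $O(\kappa\epsilon^{-4})$ (X. Zhang et al., 2022).

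Deterministic lower bounds are due to Li et al. (2021) and S. Zhang et al. (2021). Tight stochastic ones are due to Zhou (2026), S. Zhang et al. (2026) and Wu et al. (2026). In particular, Wu et al. (2026, Theorem 3.4) show that once $\kappa$ and $L\Delta/\epsilon^2$ exceed absolute constants, every randomized algorithm with success probability $2/3$ needs

$$\Omega\big(\sqrt\kappa L\Delta\epsilon^{-2}+\kappa L\Delta\sigma^2\epsilon^{-4}+\kappa^2\sigma^2\epsilon^{-2}\big)\tag{2}$$

calls to an oracle of variance $\sigma^2$. All the upper bounds above assume Lipschitz smoothness.

### 2.2. Generalized Smoothness

J. Zhang et al. (2019) introduced $(L_0,L_1)$-smoothness, and Li et al. (2023) allowed general growth functions. For minimization, Tyurin (2024; 2025) obtained bounds governed by the smoothness at small gradients.

For problem (1), the closest works are Xian et al. (2024) and Gao & Liu (2026). The latter treats affine $l_x,l_y$ with constant batch size, assuming bounded primal noise and sub-Gaussian dual noise.

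Let $\operatorname{lip}h(z)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $h$ on the ball of radius $r$ about $z$. Balls are always intersected with the domain.

**Definition 2.1.** Let $l_x,l_y:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. We call $f$ *$l_x$-$l_y$-smooth* if, at every $z=(x,y)$,

$$\operatorname{lip}\nabla_xf(z)\le l_x(\|\nabla_xf(z)\|),\qquad\operatorname{lip}\nabla_yf(z)\le l_y(\|\nabla_yf(z)\|).$$

Definition 2.5 of Xian et al. implies this one, by letting their $G_1,G_2$ tend to zero. We take $\nabla_y$ within the affine hull of $\mathcal Y$, so we may assume that $\mathcal Y$ has interior. For constant $l_y$ this convention only weakens the assumption.

### 2.3. Examples of the Gap

The bound of Xian et al. uses $G_x=\max\{u:u^2\le8\kappa\,l_x(2u)\Delta\}$.

**Example 1.** If $l_x(u)=L_0+L_1u$, then $G_x\ge16\kappa L_1\Delta$. Their bound is therefore at least of order $(\kappa^2L_0\Delta+\kappa^3L_1^2\Delta^2)\epsilon^{-2}$. The corresponding terms of ours are $\sqrt\kappa\,\Delta(L_0\epsilon^{-2}+L_1\epsilon^{-1})$.

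**Example 2.** If $l_x(u)=L_0+L_1u^2$ and $32\kappa L_1\Delta\ge1$, then $G_x=\infty$ and their analysis gives no bound. Our terms are $\sqrt\kappa\,\Delta(L_0\epsilon^{-2}+L_1)$.

## 3. Algorithms

The parameters $L_y,\kappa,\tau,G,\Gamma_0$ are defined in Section 4.1. Put

$$\rho=10^{-6}\tau,\qquad\alpha=\frac1{4\sqrt\kappa},\qquad K=\lceil3/\alpha\rceil.$$

The method keeps a center $c$ and a gradient scale $S$. It works with the *normalized function*

$$\tilde f(x,y)=\frac1\rho\,f\Big(c+\frac\rho S\,x,\ \sqrt{\frac\rho{2L_y}}\;y\Big).\tag{3}$$

Let $\Pi$ be the projection onto the rescaled $\mathcal Y$. Algorithm 1 seeks a local saddle point of $\tilde f(x,y)+4\|x\|^2$. It pairs each accelerated step in $y$ with one fixed-point step in $x$.

**Algorithm 1: Epoch$(R)$**, acting on a state $(x,y,z)$. Repeat $K$ times:

$$\begin{aligned}
w&=(y+\alpha z)/(1+\alpha),&\bar z&=(1-\alpha)z+\alpha w,\\
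x^+&=-\tfrac18\widehat\nabla_x\tilde f(x,w),&z^+&=\Pi\big(\bar z+\tfrac1{8\alpha}\widehat\nabla_y\tilde f(x^+,w)\big),\\
y^+&=(1-\alpha)y+\alpha z^+.
\end{aligned}$$

**Algorithm 2: Rescaled accelerated descent ascent**

1. *Warm start.* Freeze $x$ at $x_0$, set $\widehat\nabla_x=0$, and normalize with $\rho_0=\max\{\rho,\Gamma_0\}$ in place of $\rho$. Starting from $y=z=y_0$, run epochs with $R=8,4,2,\dots$ until one with $\rho_0R^2\le\alpha^2\rho$ has been run. Set $c=x_0$ and $S=G$.
2. *Stage.* Normalize by (3), carrying over the current dual point $y$. From $(0,y,y)$, run 13 epochs with $R=8,4,\dots,2^{-9}$. Let $x$ be the last primal iterate.
   - *Serious step.* If $\|x\|>1/20$, set $c\leftarrow c+\rho x/S$ and then $S\leftarrow\min\{32S,G\}$. Repeat step 2.
   - *Null step.* Otherwise, if $S>\epsilon/3$, set $S\leftarrow S/2$. Repeat step 2.
   - Otherwise go to step 3.
3. *Refinement.* Continue the current stage with $R=2^{-10},2^{-11},\dots$ until an epoch with $R\le\alpha/4$ has been run. Return $c+\rho\bar x/S$, where $\bar x$ averages the $K$ points $x^+$ of that epoch.

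With an exact oracle, $\widehat\nabla=\nabla$. With a noisy oracle, let $s=\sigma/S$ for the $x$-gradient and $s=\sigma/\sqrt{2L_y\rho}$ for the $y$-gradient, using $\rho_0$ in step 1. Set

$$\nu=R/20,\qquad\lambda=12s+4Ks^2/\nu.$$

Given a confidence parameter $\Lambda$, each estimate is formed in two steps.

- Draw $\lceil8\Lambda\rceil$ samples. Choose as *pilot* one that has more than half of them within distance $4s$, or any sample if none qualifies.
- Draw $b=\lceil5\Lambda\lambda/\nu\rceil$ fresh samples, project each onto the ball of radius $\lambda$ about the pilot, and average.

## 4. Convergence Analysis

### 4.1. Main Theorems

Throughout this section, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

**Assumption 4.1.** $\Phi(x_0)-\inf\Phi\le\Delta<\infty$.

**Assumption 4.2.** $f(x,\cdot)$ is $\mu$-strongly concave for every $x$.

**Assumption 4.3.** $f$ is $l_x$-$l_y$-smooth, and $\int_0^\infty u\,du/l_x(u)=\infty$.

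Fix any $g>0$, and put $L_y=l_y(B+2g)$ and $\kappa=L_y/\mu\ge1$. We assume that one of three cases holds.

- **(a)** $\mathcal Y=\mathbb R^{d_2}$. Set $B=0$ and $\tau_y=g^2/(4L_y)$.
- **(b)** $\|\nabla_yf(x,y^*(x))\|\le B$ for all $x$. Set $\tau_y=g^2/(4\kappa L_y)$.
- **(c)** $l_y$ is constant. Set $B=\tau_y=\infty$.

Cases (a) and (c) contain the two settings of Xian et al. Case (b) is the condition of Gao & Liu. Let $\Gamma(x,y)=\Phi(x)-f(x,y)$ be the dual gap.

**Assumption 4.4.** $\Gamma(x_0,y_0)\le\Gamma_0$ for a finite $\Gamma_0\le10^{-6}\tau_y$.

As in both earlier papers, this asks for a dual initialization whose accuracy does not depend on $\epsilon$. In case (c) every $y_0$ qualifies.

Define $G$ by

$$W(G)=\Delta,\qquad W(u)=\int_0^u\frac{v\,dv}{l_x(v)+\kappa L_y}.$$

Lemma A.3 gives $\|\nabla\Phi(x_0)\|\le G$, so we may assume $\epsilon<G$. Set

$$\tau=\min\Big\{\tau_y,\ \min_{\epsilon\le u\le400G}\frac{u^2}{l_x(u)}\Big\},$$

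$$T=\frac\Delta\tau+\log\Big(2+\frac{\kappa L_y}{l_x(\epsilon)}\Big),\qquad Q=T+\log\Big(2+\kappa+\frac{\Gamma_0}\tau\Big).$$

#### 4.1.1. Results with Exact Gradients

**Theorem 4.5.** *Under Assumptions 4.1–4.4, Algorithm 2 returns a point with $\|\nabla\Phi\|\le\epsilon$ after $O(\sqrt\kappa\,Q)$ gradient evaluations.*

**Corollary 4.6.** *If $l_x(u)=L_0+L_1u^p$ with $0\le p\le2$, the cost is*

$$O\big(\sqrt\kappa\,\Delta\,(L_0\epsilon^{-2}+L_1\epsilon^{p-2}+\tau_y^{-1})\big),$$

*plus $O(\sqrt\kappa)$ times the two logarithms in $Q$.*

**Corollary 4.7.** *For any $l_x$ allowed by Assumption 4.3 and all sufficiently small $\epsilon$, the cost is $O(\sqrt\kappa\,l_x(0)\Delta\epsilon^{-2})$.*

#### 4.1.2. Results with Stochastic Gradients

**Assumption 4.8.** Each oracle call uses fresh randomness and returns an unbiased estimate of $\nabla f$ with mean squared error at most $\sigma^2$.

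**Theorem 4.9.** *Let Assumptions 4.1–4.4 and 4.8 hold, let $\delta\in(0,1)$, and put $\Sigma=\sigma^2/\min\{\epsilon^2,L_y\tau\}$. For a large enough absolute constant $C$, run Algorithm 2 for at most $CQ$ epochs with $\Lambda=\log((2K+8)CQ/\delta)$. It uses*

$$O\Big(\big[\sqrt\kappa\,Q+\kappa T\Sigma+\kappa^2\Sigma\big]\log\frac{\kappa Q}\delta\Big)$$

*oracle calls. With probability at least $1-\delta$, it returns a point with $\|\nabla\Phi\|\le\epsilon$.*

**Corollary 4.10.** *For $\sigma>0$ and all sufficiently small $\epsilon$, the cost is*

$$O\Big(\kappa\max\Big\{1,\frac{l_x(0)}{L_y}\Big\}\frac{l_x(0)\Delta\sigma^2}{\epsilon^4}\log\frac1{\epsilon\delta}\Big).$$

#### 4.1.3. Lower Bounds

Here $\mathcal Y=\mathbb R^{d_2}$, $(x_0,y_0)=0$, and the dimensions are unrestricted. An *instance* is an $l_x$-$l_y$-smooth $f$ that satisfies Assumptions 4.1 and 4.2 and has $y^*(0)=0$.

A coordinate is *revealed* once some oracle response is nonzero in it. An algorithm is *zero-respecting* if its queries and output are supported on revealed coordinates (Carmon et al., 2020). Algorithm 2 and the methods of Xian et al. have this property.

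**Theorem 4.11.** *Suppose that $l_x(u)/u$ is non-increasing, that $\kappa_0=l_y(0)/\mu\ge1600$, and that $\mu\,l_x(\epsilon)\le\min\{l_x(0),l_y(0)\}^2$. Put $\tau'=\epsilon\int_0^\epsilon du/l_x(u)$, and suppose $\Delta/\tau'$ exceeds an absolute constant. Then there are an instance and an oracle satisfying Assumption 4.8 on which every zero-respecting algorithm needs*

$$\Omega\Big(\frac\Delta{\tau'}\Big(\sqrt{\kappa_0}+\frac{\sigma^2}{\mu\tau'}\Big)\Big)$$

*calls to reach $\|\nabla\Phi\|\le\epsilon$ with probability $1/2$.*

**Theorem 4.12.** *Suppose $l_y(0)\ge\mu$ and $\int_0^\infty u\,du/l_x(u)<\Delta$. For every $\epsilon>0$ and every $N$, there is an instance on which no zero-respecting algorithm reaches $\|\nabla\Phi\|\le\epsilon$ with $N$ exact gradients.*

### 4.2. Sketch of Proof

The usual proximal reduction adds one quadratic that makes $f(\cdot,y)$ convex for all $y$. No such quadratic need exist here. Confining $y$ to a small ball does not help either. In the units of (3), smoothness is available only within constant distance, while $y$ may have to travel a distance of order $\sqrt\kappa$.

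We use the potential (5). It contracts at the accelerated rate and also controls both partial gradients. While it is bounded, each single step has constant length, so local smoothness suffices for the next step.

A second difficulty is that changing $S$ changes the proximal subproblem. We measure progress at exact local proximal points, and keep the center fixed whenever $S$ decreases. The resulting quantity never increases, and it drops by $\rho/200$ at every serious step.

Several ingredients come from earlier work.

- The proximal outer loop follows Rafique et al. (2022) and Lin et al. (2020b). Serious and null steps come from bundle methods. A single final refinement is also used by X. Zhang et al. (2022) and Wu et al. (2026).
- The dual update is Nesterov's (2004). Related dual accelerations appear in Thekumparampil et al. (2019) and Kovalev & Gasnikov (2022).
- Bounding gradients inductively along the trajectory is the approach of Li et al. (2023) and Xian et al. (2024).
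- The estimator combines majority selection (Nemirovski & Yudin, 1983) with truncation (Nazin et al., 2019; Gorbunov et al., 2020).
- The hard instances build on the chains of Carmon et al. (2020), Li et al. (2021) and S. Zhang et al. (2021), and on the random masking of Arjevani et al. (2023).

### 4.3. Discussion

**Leading terms.** In case (a), choose $g$ with $L_y\le2l_y(0)$. Apply Theorem 4.11 to the subclass with constant moduli $l_x(0)$ and $l_y(0)$. This shows that Corollary 4.7 is optimal up to an absolute constant whenever $\kappa_0\ge1600$ and $\mu\le l_x(0)\le l_y(0)^2/\mu$. If also $l_x(0)\ge l_y(0)$, Corollary 4.10 is optimal up to its logarithm. When $l_x(0)=l_y(0)$, the bound (2) extends both statements to all randomized algorithms.

**Growth terms.** When $l_x(u)/u$ is non-increasing, $l_x(u)\ge\max\{l_x(0),u\,l_x(\epsilon)/\epsilon\}$ on $[0,\epsilon]$. Hence

$$\tau'\le\frac{\epsilon^2}{l_x(\epsilon)}\Big(1+\log\frac{l_x(\epsilon)}{l_x(0)}\Big).$$

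In the range of Theorem 4.11, the term $\sqrt\kappa L_1\Delta/\epsilon$ of Example 1 is therefore necessary up to this logarithm.

**The Lipschitz case.** For $l_x=l_y\equiv L$, Theorem 4.9 attains the three terms of (2) with one logarithmic factor. The upper bound of Wu et al. (2026) carries a tenth power of a logarithm.

**Limitations.** The method needs the problem parameters and uses large batches. Its absolute constants are large, and we make no claim about practical speed. We do not claim optimality outside the ranges above.

## 5. Conclusion

Generalized smooth nonconvex strongly-concave problems can be solved at the optimal Lipschitz-smooth rates, up to one logarithm in the stochastic case. The leading cost depends only on the smoothness at small gradients. For zero-respecting methods, the divergence of $\int^\infty u\,du/l_x(u)$ is the exact condition for a finite complexity at every initial gap.

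## A. Local Smoothness

We repeatedly use the fact that a map with $\operatorname{lip}\le L$ at every point of a segment is $L$-Lipschitz on that segment.

**Lemma A.1.** *Let $L>\min\{\operatorname{lip}\nabla_xf(z),\operatorname{lip}\nabla_yf(z)\}$. Near $z$, $\nabla_xf$ is $L$-Lipschitz in $y$, and $\nabla_yf$ is $L$-Lipschitz in $x$.*

*Proof.* Integrating the partial gradient with the smaller modulus gives, near $z$,

$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le L\|x-x'\|\|y-y'\|.$$

Divide by $\|x-x'\|$ and let $x'\to x$ along any direction. This proves the first claim. The second follows in the same way at interior $y$, and then at boundary points by continuity. ∎

**Lemma A.2.** *If $\Gamma(x,y)\le\tau_y$, then $\|\nabla_yf(x,y)\|\le B+g$.*

*Proof.* Case (c) is trivial. If the claim fails in another case, let $y'$ be the first point on the segment from $y^*(x)$ to $y$ where the norm equals $B+g$. Concavity gives $\Gamma(x,y')\le\tau_y$.

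In case (b), $\|y'-y^*(x)\|\ge g/L_y$. Hence $\Gamma(x,y')\ge\mu g^2/(2L_y^2)=2\tau_y$, a contradiction.

In case (a), consider the step from $y'$ to $y'+\nabla_yf(x,y')/L_y$. It has length $g/L_y$, so the gradient norm stays at most $2g$ along it and the gradient is $L_y$-Lipschitz there. The step raises $f$ by at least $g^2/(2L_y)=2\tau_y$, again a contradiction. ∎

**Lemma A.3.** *$W(\|\nabla\Phi(x)\|)\le\Phi(x)-\inf\Phi$ for all $x$. Hence $\|\nabla\Phi(x)\|\le G$ whenever $\Phi(x)\le\Phi(x_0)$. Moreover, $\log(G/\epsilon)\le T$.*

*Proof.* Strong concavity and the two optimality conditions give

$$\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yf(x,y^*(x))-\nabla_yf(x',y^*(x))\|.$$

So $y^*$ is continuous and $\operatorname{lip}y^*\le\kappa$. Danskin's theorem gives $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. By Lemma A.1,

$$\operatorname{lip}\nabla\Phi(x)\le l_x(\|\nabla\Phi(x)\|)+\kappa L_y.$$

Follow the flow $\dot x=-\nabla\Phi(x)$ and put $u=\|\nabla\Phi\|$. Since $\int u^2dt\le\Phi(x(0))-\inf\Phi$, the flow exists for all time and $\liminf u=0$. Almost everywhere $|\dot u|\le(l_x(u)+\kappa L_y)u$, so $\frac d{dt}W(u)\ge-u^2$. Integration proves the first claim.

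On $[\epsilon,G]$ we have $l_x(v)\le v^2/\tau$. Therefore

$$\Delta\ge\frac\tau2\log\frac{G^2+\kappa L_y\tau}{\epsilon^2+\kappa L_y\tau}.$$

Together with $\tau\le\epsilon^2/l_x(\epsilon)$, this gives the last claim. ∎

From here through Appendix C we use the coordinates (3) and drop tildes. In particular, $\Phi$ and $\Gamma$ refer to the normalized function. Define

$$\mathcal N(x,y)=\max\Big\{\|\nabla_xf(x,y)\|,\ \|\nabla_yf(x,y)\|-\frac{B+g}{\sqrt{2L_y\rho}}\Big\}.$$

**Lemma A.4.** *Let $\epsilon/6\le S\le G$. Then:*

1. *$f(x,\cdot)$ is $8\alpha^2$-strongly concave.*
2. *If $\Gamma(x,y)\le128$, then $\mathcal N(x,y)=\|\nabla_xf(x,y)\|$.*
3. *If $\mathcal N(z)<400$, then $\nabla f$ and $\mathcal N$ are 1-Lipschitz on the ball of radius $400-\mathcal N(z)$ about $z$.*

*The same holds for the frozen function of the warm start, with $\rho_0$ in place of $\rho$.*

*Proof.* The normalized concavity modulus is $\mu/(2L_y)=8\alpha^2$. Part 2 follows from Lemma A.2 and $128\rho\le\tau_y$.

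Take a point with $\mathcal N\le400$. Its original partial gradients have norms at most $400S$ and $B+g+400\sqrt{2L_y\rho}\le B+2g$. The normalized local Lipschitz constants of the $xx$ and $yy$ blocks are thus at most

$$\frac{\rho\,l_x(400S)}{S^2}\le\frac{400^2\rho}\tau\le\frac12\qquad\text{and}\qquad\frac{L_y}{2L_y}=\frac12.$$

By Lemma A.1, and because a minimum is at most a geometric mean, the mixed constants are also at most $1/2$. Hence $\operatorname{lip}\nabla f\le1$ and $\operatorname{lip}\mathcal N\le1$ at this point.

Along a ray from $z$, $\mathcal N$ therefore cannot reach 400 before distance $400-\mathcal N(z)$. This proves part 3.

For the frozen function only the $yy$ block is present, and $\rho_0\le10^{-6}\tau_y$ is all that is needed. ∎

## B. Convergence Analysis of the Inner Loop

Put $F(x,y)=f(x,y)+4\|x\|^2$ and $P(x)=\Phi(x)+4\|x\|^2$. Call $a$ an *anchor* for the starting dual point $y$ if

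$$\|a\|\le1,\qquad\|\nabla\Phi(a)\|\le1,\qquad\|\nabla_xf(a,y)\|\le2,\qquad\Gamma(a,y)\le1.\tag{4}$$

In this appendix we fix an anchor. It is used only in the analysis.

**Lemma B.1.** *$P$ has a unique minimizer $\hat x$ on the ball $\|x-a\|\le3$. It satisfies $\|\hat x\|\le4$ and $\nabla\Phi(\hat x)=-8\hat x$. Put $\hat y=y^*(\hat x)$ and $F^*=P(\hat x)$. For feasible $v$ with $\|v-\hat y\|\le1$, the function $F(\cdot,v)$ is convex on $\{\|x\|\le15\}$. On that set, $F(x,\hat y)\ge F^*$.*

*Proof.* Lemma A.4 at $(a,y^*(a))$ gives, on the ball,

$$P(x)\ge F(x,y^*(a))\ge P(a)-9\|x-a\|+\tfrac72\|x-a\|^2.$$

The right side exceeds $P(a)$ on the boundary. So any minimizer $\hat x$ is interior, and $\nabla\Phi(\hat x)=-8\hat x$.

It follows that $\mathcal N(\hat x,\hat y)\le32$. By Lemma A.4, $F(\cdot,v)$ is 7-strongly convex on the stated set. Since $\nabla_xF(\hat x,\hat y)=0$, on that set

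$$P(x)\ge F(x,\hat y)\ge F^*+\tfrac72\|x-\hat x\|^2.$$

This also gives uniqueness. ∎

For a state $(x,y,z)$ and a feasible $v$, define

$$e=\nabla_xF(x,y),\qquad E=F^*-F(x,y)+\|e\|^2,\qquad V(v)=E+4\alpha^2\|z-v\|^2.\tag{5}$$

Write $V=V(\hat y)$. Call the state *regular* if $\|x\|\le15$ and $\mathcal N(x,y)\le200$.

**Lemma B.2.** *Every regular state satisfies*

$$E\ge\Gamma(\hat x,y)+\tfrac12\|e\|^2+3\|x-\hat x\|^2,\qquad\Gamma(\hat x,y)\ge4\alpha^2\|y-\hat y\|^2.\tag{6}$$

*The starting state $(0,y,y)$ is regular and has $V\le64$.*

*Proof.* Lemma A.4 applies between $(x,y)$ and $(\hat x,y)$. Thus

$$F(\hat x,y)\ge F(x,y)-\|e\|\|x-\hat x\|+\tfrac72\|x-\hat x\|^2\ge F(x,y)-\tfrac12\|e\|^2+3\|x-\hat x\|^2.$$

Since $F^*-F(\hat x,y)=\Gamma(\hat x,y)$, this is the first inequality. The second is strong concavity.

At the start, (4) gives $\mathcal N(a,y)\le2$. Hence $\mathcal N(0,y)\le3$ and $\|e\|\le3$. Also

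$$F^*\le P(a)\le f(a,y)+5\le f(0,y)+7.5.$$

So $E\le16.5$, and (6) gives $V\le2E\le64$. ∎

Let $\xi$ and $\zeta$ denote the errors of the $x$- and $y$-gradient estimates in one iteration.

**Lemma B.3.** *Suppose the state is regular, $V\le128$, and $\|\xi\|,\|\zeta\|\le1$. Then the next state is regular, and for every feasible $v$,*

$$V^+(v)+\alpha\big(F(x^+,v)-F^*\big)\le(1-\alpha)V(v)+2\|\xi\|^2+\tfrac12\|\zeta\|^2+\alpha\langle\zeta,\bar z-v\rangle.\tag{7}$$

*Proof.* The definitions give $w=(1-\alpha)y+\alpha\bar z$. Consequently $d:=y^+-w=\alpha(z^+-\bar z)$. Let $h=\nabla_yf(x^+,w)$ and $\hat h=h+\zeta$.

*Step 1: the iteration stays in a smooth region.* By (5) and (6),

$$\Gamma(\hat x,y)\le128,\quad\|e\|\le16,\quad\|x-\hat x\|\le7,\quad\alpha\|y-\hat y\|\le6,\quad\alpha\|z-\hat y\|\le6.$$

So $\|\nabla_xf(x,y)\|=\|e-8x\|\le104$, and Lemma A.4 gives $\mathcal N(\hat x,y)\le111$. Thus $\nabla f$ is 1-Lipschitz within distance 289 of $(\hat x,y)$. We obtain in turn

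$$\|w-y\|\le12,\qquad\|x^+\|\le\frac{104+12+1}8\le15,\qquad\|x^+-\hat x\|\le19,\qquad\|\hat h-\nabla_yf(\hat x,y)\|\le32.$$

Put $r=y^+-y=\alpha(z^+-y)$. The optimality condition of the projection, tested at $y$, gives

$$\|r\|^2\le\langle w-y+\hat h/8,\ r\rangle.$$

If $\|r\|\ge1$, the point $y+r/\|r\|$ is feasible. Smoothness then yields

$$\langle\nabla_yf(\hat x,y),r/\|r\|\rangle\le\Gamma(\hat x,y)+\tfrac12\le129.$$

Hence $\|r\|\le12+(129+32)/8\le33$. All points at which smoothness is used below lie in the smooth ball. Also $\mathcal N(x^+,y^+)\le111+19+33\le200$, so the next state is regular.

*Step 2: the dual update.* Let $\varphi=F(x^+,\cdot)$. Strong concavity at $w$ and smoothness give

$$\alpha\varphi(v)+(1-\alpha)\varphi(y)\le\varphi(w)+\langle h,d\rangle+\alpha\langle h,v-z^+\rangle-4\alpha^3\|v-w\|^2,$$

$$\varphi(w)+\langle h,d\rangle\le\varphi(y^+)+\tfrac12\|d\|^2.$$

The projection gives

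$$\alpha\langle\hat h,v-z^+\rangle\le4\alpha^2\big(\|v-\bar z\|^2-\|v-z^+\|^2\big)-4\|d\|^2.$$

We also have

$$\|v-\bar z\|^2\le(1-\alpha)\|v-z\|^2+\alpha\|v-w\|^2,$$

$$-\alpha\langle\zeta,v-z^+\rangle\le\alpha\langle\zeta,\bar z-v\rangle+\tfrac12\|\zeta\|^2+\tfrac12\|d\|^2.$$

Combining these five inequalities,

$$\begin{aligned}\alpha\varphi(v)+(1-\alpha)\varphi(y)\le{}&\varphi(y^+)+4\alpha^2\big[(1-\alpha)\|v-z\|^2-\|v-z^+\|^2\big]\\&-3\|d\|^2+\tfrac12\|\zeta\|^2+\alpha\langle\zeta,\bar z-v\rangle.\end{aligned}\tag{8}$$

*Step 3: the primal update.* Local 7-strong convexity gives

$$\varphi(y)\ge F(x,y)+\langle e,x^+-x\rangle+\tfrac72\|x^+-x\|^2\ge F^*-E+3\|x^+-x\|^2.$$

The update rule gives $e^+=\nabla_xf(x^+,y^+)-\nabla_xf(x,w)-\xi$. Therefore

$$\varphi(y^+)=F^*-E^++\|e^+\|^2\le F^*-E^++2\|x^+-x\|^2+2\|d\|^2+2\|\xi\|^2.$$

Substitute both bounds into (8). Since $3(1-\alpha)\ge2$, (7) follows. ∎

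Index the iterations of Epoch$(R)$ by $k=0,\dots,K-1$. Let $u_k$ be the projection of $\alpha(\bar z_k-\hat y)/R$ onto the unit ball. With $\nu=R/20$, call the epoch *good* if

$$\sum_k\|\xi_k\|^2\le\nu^2,\quad\sum_k\|\zeta_k\|^2\le\nu^2,\quad\Big\|\sum_k\zeta_k\Big\|\le\nu,\quad\max_j\Big|\sum_{k\le j}\langle\zeta_k,u_k\rangle\Big|\le\nu.\tag{9}$$

**Lemma B.4.** *Suppose a good epoch with $R\le8$ starts from a regular state with $V_0\le R^2$. Then all its states are regular with $V_k\le2R^2$, and $V_K\le R^2/4$. If $R\le\alpha/4$, then also $\|\nabla\Phi(\bar x)-\nabla\Phi(\hat x)\|\le2$.*

*Proof.* Suppose the states before index $j$ are regular with $V_k\le2R^2$. Lemma B.3 applies to each of them. Since $\bar z_k$ is a convex combination of $y_k$ and $z_k$, (5) and (6) give $\alpha\|\bar z_k-\hat y\|\le R$. Thus $\alpha(\bar z_k-\hat y)=Ru_k$.

Unroll (7) with $v=\hat y$, using $F(x_{k+1},\hat y)\ge F^*$. The weights $(1-\alpha)^{j-1-k}$ increase to 1, so summation by parts bounds the weighted linear noise term by $2R\nu$. Hence

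$$V_j\le(1-\alpha)^jR^2+\tfrac52\nu^2+2R\nu\le(1-\alpha)^jR^2+R^2/8.$$

This closes the induction. Since $(1-\alpha)^K\le e^{-3}<1/8$, we get $V_K\le R^2/4$.

Now let $R\le\alpha/4$, so that $\|z_k-\hat y\|\le1/4$ for all $k$. Take any feasible $v$ with $\|v-\hat y\|=1$. Then

$$V_k(v)\ge\tfrac94\alpha^2,\qquad V_0(v)\le R^2+\tfrac{25}4\alpha^2.$$

The noise terms in (7) sum to at most $\frac52\nu^2+R\nu+\alpha\nu\le\alpha^2/16$. Summing (7) without weights gives

$$\alpha\sum_{k=1}^K\big(F(x_k,v)-F^*\big)\le7\alpha^2-\tfrac94\alpha^2(1+\alpha K)<0.$$

By Lemma B.1 and Jensen's inequality, $F(\bar x,v)<F^*\le F(\bar x,\hat y)$.

If $\|y^*(\bar x)-\hat y\|\ge1$, choose $v$ on the segment from $\hat y$ to $y^*(\bar x)$. Concavity gives $F(\bar x,v)\ge F(\bar x,\hat y)$, a contradiction. So $\|y^*(\bar x)-\hat y\|<1$. Also $\|\bar x-\hat x\|\le R\le1$ by (6). Lemma A.4 at $(\hat x,\hat y)$ finishes the proof. ∎

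## C. Convergence Analysis of Algorithm 2

**Lemma C.1.** *As long as all its epochs are good, Algorithm 2 runs at most $O(T)$ stages and $O(Q)$ epochs. If all of them are good, its output satisfies $\|\nabla\Phi\|\le\epsilon$ in the original units.*

*Proof.* The updates keep $\epsilon/6<S\le G$, so Lemma A.4 always applies.

*Warm start.* The point $a=0$ is an anchor for the frozen function. By Lemmas B.2 and B.4, step 1 ends with original dual gap at most $\alpha^2\rho$. In the units of the first stage, $\Gamma(0,y)\le\alpha^2$, and so $\|y-y^*(0)\|\le1/2$. Lemma A.3 gives $\|\nabla\Phi(0)\|\le1$. Lemma A.4 then gives $\|\nabla_xf(0,y)\|\le3/2$. Thus $a=0$ is an anchor for the first stage.

*Induction over stages.* We show that $\hat x$, written in the next stage's coordinates, is an anchor $a'$ for that stage. We also show that $\Psi=P(a)$ never increases. The units of $f$ and $y$ are the same in all stages.

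Put $\theta=2^{-10}$. After 13 epochs, $V\le\theta^2$. By (6), $\|x-\hat x\|\le\theta$ and $\Gamma(\hat x,y)\le\theta^2$. Moreover,

$$\|\nabla_xf(\hat x,y)-\nabla\Phi(\hat x)\|=\|\nabla_xF(\hat x,y)\|\le\|e\|+9\theta\le11\theta.$$

*Null step.* Here $\|\hat x\|\le1/20+\theta\le1/16$, so $\|\nabla\Phi(\hat x)\|\le1/2$. Halving $S$ halves normalized primal lengths and doubles normalized primal gradients. Hence (4) holds for $a'=\hat x/2$, and $\Psi'\le P(\hat x)\le\Psi$.

*Serious step.* We have $\Phi(\hat x)\le\Psi$, and by induction $\Psi$ is at most its initial value. So $\hat x$ lies in the initial sublevel set. By Lemmas A.3 and B.1, its original gradient norm is at most $\min\{G,32S\}=S'$. Since $S\le S'\le32S$, (4) holds with $\|a'\|\le32\theta$. Furthermore,

$$\Psi'\le P(\hat x)-4\big(\tfrac1{20}-\theta\big)^2+4(32\theta)^2\le\Psi-\tfrac1{200}.$$

*Counting.* The total decrease of $\Psi$ is at most $\Delta/\rho$, so there are at most $200\Delta/\rho$ serious steps. Each raises $\log_2S$ by at most 5, and each null step lowers it by 1. Hence there are at most $1000\Delta/\rho+\log_2(6G/\epsilon)$ null steps. By Lemma A.3 there are $O(T)$ stages. Steps 1 and 3 add $O(\log(2+\kappa+\Gamma_0/\tau))$ epochs.

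*Output.* In the last stage $\|\nabla\Phi(\hat x)\|\le1/2$, as in a null step. Lemma B.4 gives $\|\nabla\Phi(\bar x)\|\le3$. In the original units this is $3S\le\epsilon$. ∎

**Proof of Theorem 4.5.** With exact gradients every epoch is good and costs $2K=O(\sqrt\kappa)$ evaluations. Apply Lemma C.1. ∎

For noisy gradients we use the Bernstein form of Pinelis (1994, Theorem 3.4). Let $M_j$ be a martingale in a Euclidean space with $M_0=0$. Suppose that almost surely its increments have norm at most $A$ and their conditional second moments sum to at most $D$. Then

$$\Pr\big(\max_j\|M_j\|\ge t\big)\le2\exp\Big(-\frac{t^2}{2D+2At/3}\Big).\tag{10}$$

**Lemma C.2.** *Given a history in which all earlier epochs are good, the next epoch is good with probability at least $1-(2K+8)e^{-\Lambda}$.*

*Proof.* The history determines the anchor and hence $\hat y$. So $u_k$ is determined before the samples of iteration $k$ are drawn.

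Consider one estimate of a true partial gradient $h$. Each sample is within $2s$ of $h$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the first $\lceil8\Lambda\rceil$ samples are that close, except with probability $e^{-\Lambda}$. In that event a qualifying pilot exists, and every qualifying pilot is within $6s\le\lambda/2$ of $h$. Call a pilot *accurate* if it is within $6s$ of $h$.

Given an accurate pilot, let $X$ be a fresh sample and $X'$ its projection. The ball contains $h$, so both $\|X'-h\|$ and $\|X'-X\|$ are at most $\|X-h\|$. Also $X'=X$ unless $\|X-h\|>\lambda/2$. Therefore

$$\|\mathbb EX'-h\|\le\frac{2s^2}\lambda\le\frac\nu{2K},\qquad\mathbb E\|X'-\mathbb EX'\|^2\le s^2,\qquad\|X'-\mathbb EX'\|\le2\lambda.$$

Each condition in (9) bounds the norm of sums of the form $\sum_kA_k\xi_k$ or $\sum_kA_k\zeta_k$. Here $A_k$ is a predictable linear map of norm at most 1: the embedding into the $k$-th block of a product space, the identity, or $u_k^\top$.

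The biases contribute at most $\nu/2$ to such a sum. The remainder is a martingale with increments $A_k(X'-\mathbb EX')/b$, which we set to zero after an inaccurate pilot. Apply (10) with

$$A=2\lambda/b,\qquad D=Ks^2/b\le\lambda\nu/(4b),\qquad t=\nu/2.$$

The exponent has absolute value at least $3b\nu/(14\lambda)\ge\Lambda$. A union bound over the $2K$ pilots and the four martingales completes the proof. ∎

**Proof of Theorem 4.9.** Choose $C$ so that $CQ$ exceeds the epoch bound of Lemma C.1. By Lemma C.2, the probability that a first bad epoch occurs among the first $CQ$ is at most $\delta$. Otherwise Lemma C.1 gives the required output.

Epoch$(R)$ costs $O(\Lambda(\sqrt\kappa+\kappa s^2/R^2))$ calls, where $s$ is the larger noise level in use.

- In step 2, $s^2/R^2=O(\Sigma)$.
- In steps 1 and 3, $s^2/R^2$ grows geometrically up to $O(\kappa\Sigma)$.

On the good event the total is $O(\Lambda(\sqrt\kappa\,Q+\kappa T\Sigma+\kappa^2\Sigma))$. Stopping the run once the stage bound of Lemma C.1 is exceeded enforces this budget on every run, and it changes nothing on the good event. ∎

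**Proof of the corollaries.** For $l_x=L_0+L_1u^p$ with $p\le2$, the ratio $u^2/l_x(u)$ is non-decreasing. Hence $\tau=\min\{\tau_y,\epsilon^2/l_x(\epsilon)\}$, which gives Corollary 4.6.

In general, choose $u_1\in(0,G]$ with $l_x(u_1)\le2l_x(0)$. On $[u_1,400G]$ the ratio has a positive lower bound that does not depend on $\epsilon$. So for small $\epsilon$,

$$\frac{\epsilon^2}{2l_x(0)}\le\tau\le\frac{\epsilon^2}{l_x(0)}.$$

Substituting into Theorems 4.5 and 4.9 gives Corollaries 4.7 and 4.10. ∎

## D. Proofs of the Lower Bounds

Notation in this appendix is local. Both constructions are $C^1$ and piecewise $C^2$. It therefore suffices to check Definition 2.1 through Hessian bounds on the pieces.

### D.1. Proof of Theorem 4.11

*Scalar functions.* Put $r=\tau'/\epsilon\ge\epsilon/l_x(\epsilon)$. On $[0,1]$, let $\beta$ solve

$$\beta'=(r/\epsilon)\,l_x(\epsilon\beta),\qquad\beta(0)=0.$$

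Then $\beta(1)=1$. Set $\beta=1$ on $[1,2]$, $\beta(t)=\beta(3-t)$ on $[2,3]$, and $\beta=0$ afterwards. Define the odd functions

$$\psi(t)=\int_0^t\beta(|v|)\,dv,\qquad\phi(t)=\int_0^t\beta(|v|+1)\,dv.$$

They satisfy $|\psi|\le3$, $|\phi|\le2$ and $\psi'(0)=0$. For $\chi\in\{\phi,\psi\}$ we have $|\chi''|\le(r/\epsilon)l_x(\epsilon\chi')$.

*Dual blocks.* Let $n=\lfloor\sqrt{\kappa_0}/40\rfloor$. Let $\mathcal L$ be the Laplacian of the path on $3n$ vertices, and put $A=I+27n^2\mathcal L$. Let $p$ and $q$ be the indicator vectors of the first and last $n$ vertices, scaled to unit norm.

The smallest nonzero eigenvalue of $\mathcal L$ is $4\sin^2(\pi/(6n))\ge4/(9n^2)$. Thus $A^{-1}$ is within $1/13$ of the projection onto constant vectors, and

$$q^\top A^{-1}p\ge\tfrac13-\tfrac1{13}\ge\tfrac14,\qquad I\preceq A\preceq109n^2I.$$

*The chain.* For $x\in\mathbb R^J$ and $y_1,\dots,y_J\in\mathbb R^{3n}$, define

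$$\bar f=-\sum_{i=1}^J\Big[(1-\cos q^\top y_{i-1})\,\phi(x_i)+(2-\sin p^\top y_i)\,\psi(x_i)+3y_i^\top Ay_i\Big],$$

with the conventions $q^\top y_0:=1$ and $x_{J+1}:=0$. Its partial gradients are

$$\begin{aligned}\partial_{x_i}\bar f&=-(1-\cos q^\top y_{i-1})\,\phi'(x_i)-(2-\sin p^\top y_i)\,\psi'(x_i),\\\nabla_{y_i}\bar f&=\psi(x_i)\cos(p^\top y_i)\,p-\phi(x_{i+1})\sin(q^\top y_i)\,q-6Ay_i.\end{aligned}\tag{11}$$

Since $p\perp q$, we have $3I\preceq-\nabla^2_{yy}\bar f\preceq657n^2I$. The rows of $\nabla^2_{xy}\bar f$ are mutually orthogonal, so its norm is at most $\sqrt2$. The primal function satisfies $\bar\Phi(0)=0$, with maximizer $0$, and $\bar\Phi(x)\ge\bar f(x,0)\ge-7J$.

*The gradient is large when $x_J=0$.* At $y=y^*(x)$, (11) gives $\|y_i\|\le1$. If $|x_i|\ge2$, then $|\psi(x_i)|\ge1$. Multiplying the second line of (11) by $q^\top A^{-1}$ then gives

$$6|q^\top y_i|\ge\tfrac14\cos1-2|q^\top y_i|.$$

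Hence $|q^\top y_i|\ge1/64$. Put $c_0=1-\cos(1/64)$.

If $x_J=0$, take the first $i$ with $|x_i|<2$. Both coefficients in the first line of (11) are at least $c_0$. Both $\phi'(x_i)$ and $\psi'(x_i)$ are nonnegative, and one of them equals 1. Thus $\|\nabla\bar\Phi(x)\|\ge c_0$.

*Scaling.* Put $U=2\epsilon/c_0$, $\lambda=32r/c_0$, $\mathcal E=U\lambda=64\tau'/c_0^2$ and $J=\lfloor\Delta/(7\mathcal E)\rfloor\ge2$. Define

$$f(x,y)=\mathcal E\,\bar f\big(x/\lambda,\ y\sqrt{\mu/\mathcal E}\big).$$

Assumptions 4.1 and 4.2 hold, and $\|\nabla\Phi(x)\|\ge2\epsilon$ whenever $x_J=0$.

*Smoothness.* The block $\nabla^2_{xx}f$ is diagonal. Since $l_x(u)/u$ is non-increasing, $t\,l_x(v)\le3\,l_x(tv/3)$ for $t\in[0,3]$. Apply this to each of the two terms of $\partial_{x_i}\bar f$, which have the same sign. We get

$$|\partial^2_{x_i}f|\le\frac U\lambda\cdot\frac r\epsilon\cdot6\,l_x(|\partial_{x_i}f|)\le\tfrac38\,l_x(\|\nabla_xf\|).$$

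The other blocks satisfy

$$\|\nabla^2_{xy}f\|\le\sqrt{\frac{\mu\epsilon}{8r}}\le\tfrac12\min\{l_x(0),l_y(0)\},\qquad\|\nabla^2_{yy}f\|\le657n^2\mu\le\tfrac12l_y(0).$$

So $f$ is $l_x$-$l_y$-smooth.

*The oracle.* Define $\gamma$ by $1/\gamma=1+\sigma^2/(9\mu\mathcal E)$. At each query draw $Z\sim\mathrm{Bernoulli}(\gamma)$. If $x\ne0$, let $i$ be the largest index with $x_i\ne0$. If also $y_i=0$, multiply the block $\nabla_{y_i}f$ by $Z/\gamma$. Return everything else exactly.

By (11), the masked block has squared norm at most $9\mu\mathcal E$. The oracle is therefore unbiased with variance at most $\sigma^2$.

*Progress.* Three facts follow from (11).

- The coordinate $x_{i+1}$ can first be revealed only by a query with $q^\top y_i\ne0$.
- The block $y_i$ can first be revealed only by a query with $x_i\ne0$. No later primal coordinate is revealed at that time, so the query also needs $Z=1$. It reveals only the first $n$ entries of $y_i$.
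- Until $x_{i+1}$ is revealed, each further query extends the revealed prefix of $y_i$ by at most one entry.

So revealing $x_J$ takes at least $(J-1)n$ queries and at least $J-1$ draws with $Z=1$. With at most $\frac{J-1}4\max\{n,1/\gamma\}$ queries, Markov's inequality bounds the probability of this by $1/4$. This proves the theorem. ∎

### D.2. Proof of Theorem 4.12

Let $I_0=\int_0^\infty u\,du/l_x(u)<\Delta$. Since $\int_{U/2}^Uu\,du/l_x(u)\ge\frac38U^2/l_x(U)$, we have $U^2/l_x(U)\to0$ as $U\to\infty$.

*The chain.* Let $J=N+1$. With $t_i=\tanh x_i$, $t_0=1$ and $t_{J+1}=0$, put

$$\bar h(x)=-8\sum_{i=1}^J\big(t_{i-1}^4t_i+2t_i^3\big).$$

Then

$$\partial_i\bar h=-8(1-t_i^2)\big(t_{i-1}^4+6t_i^2+4t_i^3t_{i+1}\big)\le-8(1-t_i^2)\,t_{i-1}^4\le0.$$

If $|x_J|\le1$, the first $i$ with $|x_i|\le1$ has $\partial_i\bar h\le-8(1-\tanh^21)\tanh^41<-1$. Also $|\bar h|\le24J$ and $\|\nabla\bar h\|\le88\sqrt J$. The Hessian is tridiagonal, with entries bounded by an absolute constant.

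Choose an even $C^2$ cutoff $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-100J,100J]$, with $|\chi'|\le1/(24J)$ and $|\chi''|=O(J^{-2})$. The Hessian of $\chi(x_J)\bar h(x)$ then has norm at most an absolute constant $C_1$.

*The instance.* For $U>\epsilon$, put $\lambda=(C_1+2)U/l_x(U)$. Let $\omega$ be the odd function whose derivative on $[0,\infty)$ is defined as follows.

- It rises linearly from 0 to $2U$ on $[0,\lambda]$.
- It equals $2U$ on $[\lambda,100J\lambda]$.
- It then decreases according to $\omega''=-l_x(\omega')$ until it reaches 0, and stays 0 afterwards.

Define

$$h(x)=U\lambda\,\chi(x_J/\lambda)\,\bar h(x/\lambda)-\omega(x_J),\qquad f(x,y)=h(x)-\tfrac\mu2y^2.$$

*Smoothness.* If $|x_J|\le\lambda$, some partial derivative of $h$ is at most $-U$. If $\lambda\le|x_J|\le100J\lambda$, then $\partial_Jh\le U-2U=-U$. In both regions,

$$\|\nabla^2h\|\le(C_1+2)U/\lambda=l_x(U)\le l_x(\|\nabla h\|).$$

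Elsewhere $h=-\omega(x_J)$, and $\|\nabla^2h\|\le l_x(\|\nabla h\|)$ holds by construction. Thus $f$ is $l_x$-$l_y$-smooth.

*The gap.* We have $\Phi=h$ and $h(0)=0$. Moreover,

$$-\inf h\le224JU\lambda+I_0=224J(C_1+2)\frac{U^2}{l_x(U)}+I_0.$$

For large $U$ this is at most $\Delta$.

*Progress.* For $i\ge2$, $\partial_ih=0$ whenever $x_{i-1}=x_i=0$. So $N$ queries reveal at most $x_1,\dots,x_N$. The output has $x_J=0$, and therefore $\|\nabla\Phi\|\ge U>\epsilon$ there. ∎
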